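# Log-concave sampling: Unadjusted algorithms are quasi-polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an accept-reject step is needed to sample a strongly log-concave density on $\mathbb R^d$ to high accuracy. The Metropolis-adjusted Langevin algorithm (MALA) reaches total variation error $\delta$ in a number of steps polynomial in $d$ and $b=\log(1/\delta)$. The guarantees for standard unadjusted discretizations are exponential in $b$. We study all algorithms that combine gradients and Gaussian vectors linearly, with scalar, possibly random, coefficients that do not depend on the target. Under a weak stability condition, we prove that every such algorithm needs $b^{\Omega(\log\min\{d,b\})}$ gradient evaluations, so none is polynomial in $d$ and $b$. We also construct one that, at fixed condition number, uses $(db)^{O(\log(b+\log d))}$ evaluations and needs no smoothness beyond bounds on the Hessian. When $d$ and $b$ are polynomially related, the optimal cost of unadjusted sampling is therefore $b^{\Theta(\log b)}$.

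## 1 Introduction

Sampling from a density known up to normalization is a basic task in statistics and scientific computing. When the density is $\pi\propto e^{-f}$ with $f$ smooth and strongly convex, the most common methods discretize a continuous-time process that preserves $\pi$. They come in two kinds. *Adjusted* methods, such as MALA, remove the discretization error by accepting or rejecting each move. *Unadjusted* methods, such as the unadjusted Langevin algorithm (ULA), keep every move and control the error through their step sizes.

Dwivedi, Chen, Wainwright and Yu (2019) proved that the mixing time of MALA is polynomial in $\log(1/\delta)$, where $\delta$ is the error tolerance. The bound for ULA (Dalalyan, 2017) is polynomial in $1/\delta$. They attributed this exponential gap to the accept-reject step, while noting that their comparison was between upper bounds.

Later work sharpened both sides. MALA is now well understood from a warm start (Chewi et al., 2021; Wu et al., 2022). F. Chen et al. (2026a) showed that rejection gives high accuracy even when only gradients are available. On the unadjusted side, kinetic and midpoint discretizations reduce the power of $1/\delta$ (Cheng et al., 2018; Shen and Lee, 2019; Altschuler et al., 2025). Lee et al. (2018) obtained polylogarithmic dependence for structured targets with bounds on higher derivatives. The known lower bounds concern particular integrators (F. Chen et al., 2026b) or pathwise approximation of a particular diffusion (Cao et al., 2021). They leave open whether some better discretization could match MALA.

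A separate line of work treats arbitrary algorithms at fixed accuracy as $d\to\infty$. The cost there is subpolynomial in $d$ (OpenAI, 2026) and superpolylogarithmic (Zhou and Suzuki, 2026), and equals $\exp((\log d)^{1/2+o(1)})$ (Zou and Wang, 2026). These lower bounds apply equally to adjusted methods, so they do not separate the two kinds.

**Our contributions:** We study the whole class of unadjusted schemes and prove two results. First, no stable unadjusted scheme is polynomial in $d$ and $\log(1/\delta)$. To our knowledge, this is the first proof that adjusted methods outperform every member of this class. Second, the gap is far smaller than exponential: we construct an unadjusted scheme whose cost is quasi-polynomial in $d$ and $\log(1/\delta)$. When these two quantities are polynomially related, the bounds agree up to the constant in the exponent.

Section 2 defines the class of algorithms, and Section 3 states the results. Section 4 contains the proofs, with some elementary facts deferred to the appendix. Section 5 discusses what remains open.

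**Notation:** The letters $c,C$ denote positive universal constants. We write $|\cdot|$ for the Euclidean or Hermitian norm, $\|\cdot\|$ for the operator norm, and $u\cdot v$ for the bilinear dot product. The symbols $\xi,\zeta,\omega,Z$ denote standard Gaussian vectors, and $P_tF(x)=\mathbb E F(x+\sqrt t\,\xi)$. The Taylor coefficient of $\tau^k$ at zero is written $[\tau^k]$.

## 2 Background and problem set-up

Let $\mathcal F$ be the set of $f\in C^2(\mathbb R^d)$ with $mI\preceq\nabla^2f\preceq LI$ and $\nabla f(0)=0$. Put $\kappa=L/m$. The mode is placed at the origin so that no optimization cost enters the lower bound.

### 2.1 Unadjusted schemes

An *unadjusted scheme* with $N$ gradient evaluations computes

$$X_k=\sum_i c_{ki}\,\xi_i-\sum_{j<k}a_{kj}\nabla f(X_j),\qquad k=1,\dots,N+1,\tag{1}$$

and returns $X_{N+1}$. Here the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^d$. The coefficients $a_{kj},c_{ki}$ are finitely many real random variables, independent of the $\xi_i$. Their law may depend on $(d,m,L,\delta)$, but not on $f$. This is a sampling analogue of the oblivious optimization algorithms of Arjevani and Shamir (2016).

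Eliminating auxiliary variables puts each of the following in the form (1):

- ULA with any schedule of step sizes;
- the usual discretizations of kinetic Langevin dynamics;
- unadjusted Hamiltonian Monte Carlo with fixed or random durations;
- randomized midpoint methods, and collocation methods with a fixed number of Picard iterations.

Definition (1) does not require the scheme to approximate any diffusion.

### 2.2 Accuracy and stability

A scheme is *$\delta$-accurate* if its output is within total variation (TV) distance $\delta$ of $\pi$ for every $f\in\mathcal F$.

For $\Lambda\ge1$, a scheme is *$\Lambda$-stable* if the following holds for every $f(x)=\mu|x|^2/2$ with $\mu\in[m,L]$. Adding vectors of norm at most $\eta$ to the gradient values moves each $X_k$ by at most $\Lambda\eta/m$. For example, ULA with step sizes in $[0,1/L]$ is $1$-stable.

| Algorithm | Gradient evaluations |
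|---|---|
| MALA (Dwivedi et al., 2019) | $\mathrm{poly}(d,b)$ |
| ULA (Dalalyan, 2017) | $\mathrm{poly}(d,b)\,e^{2b}$ |
| Randomized midpoint (Altschuler et al., 2025) | $\mathrm{poly}(d,b)\,e^{2b/3}$ |
| Every stable unadjusted scheme (this work) | at least $b^{c\log\min\{d,b\}}$ |
| One stable unadjusted scheme (this work) | at most $(db)^{C\log(b+\log d)}$ |

**Table 1.** Cost of reaching TV error $\delta=e^{-b}$ at condition number $2$, for large $b$.

## 3 Main results

### 3.1 A lower bound for all unadjusted schemes

**Theorem 1.** *There are universal constants $c,\delta_0>0$ such that the following holds. Let $d\ge2$, $\kappa\ge2$, $\delta\le\delta_0$ and $b=\log(1/\delta)$. Every unadjusted scheme that is $\delta$-accurate and $e^{\sqrt b}$-stable satisfies*

$$N\ge b^{\,c\log\min\{d,b\}}.$$

The proof is in Section 4.2.

The exponent of $b$ grows with $d$, which rules out any bound polynomial in $d$ and $b$. MALA has such a bound, and so does the gradient-only rejection sampler of F. Chen et al. (2026a). Hence the separation is not caused by access to values of $f$.

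The proof expands the output in rooted trees, as in the theory of order conditions (Laurent and Vilmart, 2020). It shows that the query points must contain every short pattern of distances across many scales. We then count points using the recursion that Czerwiński et al. (2019) gave for universal trees.

### 3.2 A quasi-polynomial unadjusted scheme

**Theorem 2.** *Let $d\ge1$, $\kappa\ge1$, $\delta\in(0,1)$ and $B=2+\log(\kappa d/\delta)$. There is a $\delta$-accurate unadjusted scheme with deterministic coefficients and*

$$N\le\kappa\,(dB)^{C\log B}.$$

*The scheme is $(dB)^{C\log B}$-stable.*

The proof is in Section 4.5.

The scheme adds up independent random vectors. Each one is designed so that its mean effect cancels one unwanted cumulant of an earlier one. Estimating a cumulant of order $k$ multiplies the cost by $B^{O(\log k)}$ and raises the size of the error to the power $k$. These two rates give the quasi-polynomial bound.

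Several ingredients have a history. Cancelling the *second* cumulant of gradient noise against injected noise appears in Vollmer et al. (2016) and Das et al. (2023). We also use Newton iteration for power series (Brent and Kung, 1978), the heat-flow transport of Kim and Milman (2012), doubling of variables in the manner of Martin et al. (1973), and Richardson extrapolation. The outer loop combines the proximal sampler (Lee et al., 2021) with stochastic localization (Eldan, 2013).

Together, the two theorems give a sharp answer.

**Corollary 1.** *Fix $\kappa\ge2$ and $\gamma\ge1$, and let $b=\log(1/\delta)\to\infty$ with $b^{1/\gamma}\le d\le b^{\gamma}$. The least number of gradient evaluations of a $\delta$-accurate, $e^{\sqrt b}$-stable unadjusted scheme is $b^{\Theta(\log b)}$.*

For instance, take $\kappa=2$ and $\delta=e^{-d}$. MALA needs $O(d^2)$ steps by the bound of Dwivedi et al. (2019), while the best stable unadjusted scheme needs $d^{\Theta(\log d)}$.

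## 4 Proofs

Sections 4.1–4.3 prove Theorem 1, and Sections 4.4–4.10 prove Theorem 2. In each part we state the auxiliary lemmas, deduce the theorem, and then prove the lemmas. The two parts use separate notation.

### 4.1 Auxiliary results for the lower bound

Rescale space so that $m=2/3$, and hence $L\ge4/3$. Let $A=(a_{kj})$ and $G=(I+A)^{-1}A$. Let $Y_1,\dots,Y_{N+1}$ be the points (1) for the target $f(x)=|x|^2/2$. We add an index $0$ by setting

$$Y_0=0,\qquad G_{00}=1,\qquad G_{0j}=0,\qquad G_{k0}=1-\sum_{j\ge1}G_{kj}\qquad(j,k\ge1).$$

If the scheme is $\Lambda$-stable, then $\sum_j|G_{kj}|\le4\Lambda$ for every $k$.

Given the coefficients, let $\Delta_{jk}$ be half the variance of one coordinate of $Y_j-Y_k$. Then $\sqrt{\Delta}$ is a pseudometric. With $j_0=N+1$, define

$$\mathcal E(t_1,\dots,t_q)=\sum_{j_1,\dots,j_q}\prod_{i=1}^qG_{j_{i-1}j_i}e^{-t_i\Delta_{j_{i-1}j_i}}-\prod_{i=1}^q\int_0^1e^{-t_is}\,ds.$$

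**Lemma 1.** *Suppose the scheme is $\delta$-accurate and $\Lambda$-stable. For $1\le q\le d/2$ and $t\in[1,T]^q$,*

$$\mathbb E|\mathcal E(t)|\le C(200q\Lambda T)^q\,\delta^{1/(2q+2)}.$$

Next, let $\mathcal P_1,\mathcal P_2,\dots$ be successively finer partitions of a finite set. A sequence $x_0,\dots,x_q$ *traces* the word $w_1\cdots w_q$ if, for each $i$, the points $x_{i-1},x_i$ lie in the same cell of $\mathcal P_{w_i}$ and in different cells of $\mathcal P_{w_i+1}$.

**Lemma 2.** *Suppose that every word over $\{1,\dots,h\}$ of length less than $2^i$, including the empty word, is traced by a sequence in $S$. Then $S$ meets at least $\binom hi$ cells of $\mathcal P_{h+1}$.*

### 4.2 Proof of Theorem 1

Set

$$K=\lfloor b^{1/8}\rfloor,\quad p=\min\{\lfloor d/2\rfloor,K\},\quad n=\lceil b^{0.7}\rceil,\quad\Gamma=e^{b^{1/4}},\quad T=(n+1)\Gamma^K.$$

We may assume $N+2\le\Gamma^{1/3}$, since otherwise the claim holds.

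Consider the tuples $t$ of length $q\le p$ with entries $t_i=u_i\Gamma^{w_i}$, where $u_i\in\{1,\dots,n+1\}$ and $w_i\in\{1,\dots,K\}$. There are at most $(2K(n+1))^p$ of them. For each one, Lemma 1 gives

$$\mathbb E|\mathcal E(t)|\le C\exp(2b^{5/8}-b^{7/8}/4).$$

So some realization of the coefficients has $|\mathcal E(t)|\le\exp(-b^{7/8}/5)$ for all these tuples. We fix such a realization.

Given a word $w$, take the $n$-th finite difference in each $u_i$. This replaces $e^{-t_i\Delta}$ by $\psi(\Gamma^{w_i}\Delta)$, where $\psi(x)=e^{-x}(1-e^{-x})^n$. It multiplies the error by at most $2^{np}\le\exp(b^{0.83})$. Moreover,

$$\int_0^1\psi(\Gamma^ks)\,ds=\frac{(1-e^{-\Gamma^k})^{n+1}}{(n+1)\Gamma^k}\ge\frac1{2T}\qquad(1\le k\le K).$$

The bound on the row sums of $G$ now yields indices $j_1,\dots,j_q$ with

$$\prod_i\psi(\Gamma^{w_i}\Delta_{j_{i-1}j_i})\ge\tfrac12(8\Lambda T)^{-p}\ge e^{-n}.$$

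Since $\psi(x)\le\min\{x^n,e^{-x}\}$, it follows that

$$e^{-1}\Gamma^{-w_i}\le\Delta_{j_{i-1}j_i}\le n\Gamma^{-w_i}\qquad\text{for every }i.\tag{2}$$

Let $\mathcal P_k$ partition $\{0,\dots,N+1\}$ into the connected components of the graph with edges $\{\Delta\le n\Gamma^{-k}\}$. Two indices in the same cell of $\mathcal P_{k+1}$ satisfy

$$\Delta\le(N+2)^2n\Gamma^{-k-1}<e^{-1}\Gamma^{-k}.$$

By (2), every word over $\{1,\dots,K\}$ of length at most $p$ is therefore traced. Lemma 2 with $i=\lfloor\log_2(p+1)\rfloor$ gives $N+2\ge\binom Ki\ge b^{i/9}$. Since $i\ge c\log\min\{d,b\}$, the theorem follows. ∎

### 4.3 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, and put

$$k_v=\sqrt{t_{v+1}}\,e_{v+1}-\sqrt{t_v}\,e_v\qquad(0\le v\le q),$$

omitting the terms with index $0$ or $q+1$. Then $k_{v-1}\cdot k_v=-t_v$, and all other pairs of distinct vectors are orthogonal. Define

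$$\rho(x)=2a\sum_{v=1}^q\cos(k_v\cdot x+\theta_v),\qquad\phi(x)=e^{ik_0\cdot x},\qquad a_0=\frac1{100q\Lambda T}.$$

For real $|a|\le a_0$, let $x^*$ minimize $h(x)=|x|^2/2+\rho(x)$, and let $\nu\propto e^{-h}$. The potential

$$f(x',x'',x''')=h(x'+x^*)+h(x''+x^*)+|x'''|^2/2$$

belongs to $\mathcal F$. Put $W_k=X_k'+x^*$ and $W_0=x^*$. Since $x^*=-\nabla\rho(x^*)$, equation (1) becomes

$$W_k=Y_k'-\sum_jG_{kj}\nabla\rho(W_j),\qquad 0\le k\le N+1.\tag{3}$$

Write $\mathbb E_c$ for expectation given the coefficients. Under $\mathbb E_c$, the first two blocks of the output are independent and identically distributed. Testing the output against $(\phi-\nu\phi)\otimes\overline{(\phi-\nu\phi)}$ therefore gives

$$\mathbb E\,\big|\mathbb E_c\phi(W_{N+1})-\nu\phi\big|^2\le8\delta.$$

Average over independent uniform phases $\theta_v$, and set

$$H(a)=\mathbb E_\theta\Big[e^{-i\sum_v\theta_v}\big(\mathbb E_c\phi(W_{N+1})-\nu\phi\big)\Big].$$

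Then $\mathbb E|H(a)|\le\sqrt{8\delta}$ for real $|a|\le a_0$.

For complex $|a|\le a_0$, the right side of (3) is a contraction of the set $\{\max_k|W_k-Y'_k|\le(2T)^{-1/2}\}$. Thus $H$ is holomorphic there and $|H|\le5$. The phase average removes all powers of $a$ below $a^q$. Cauchy's estimate at $a=\frac12a_0\delta^{1/(2q+2)}$ gives

$$\mathbb E\big|[a^q]H\big|\le C(2/a_0)^q\delta^{1/(2q+2)}.$$

It remains to identify $[a^q]H$. It is the coefficient of $a_1\cdots a_q$ in $\mathbb E_c\phi(W_{N+1})-\nu\phi$ when $\rho$ is replaced by $\sum_va_ve^{ik_v\cdot x}$. In that case (3) reads

$$e^{ik_u\cdot W_j}=e^{ik_u\cdot Y_j'}\exp\Big(\sum_{v,j'}a_v(k_u\cdot k_v)G_{jj'}e^{ik_v\cdot W_{j'}}\Big).$$

Iterating expresses the coefficient as a sum over trees on $\{0,\dots,q\}$, with a factor $k_u\cdot k_v$ on each edge. Only the path survives. It contributes $\prod_i(-t_i)$ times the sum in $\mathcal E(t)$.

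The coefficient in $\nu\phi$ is $(-1)^q$ times the joint cumulant of the variables $e^{ik_v\cdot Z}$, $0\le v\le q$. This cumulant equals

$$\prod_ve^{-|k_v|^2/2}\sum_{\text{connected graphs}}\ \prod_{\text{edges }uv}(e^{-k_u\cdot k_v}-1)=\prod_i(1-e^{-t_i}).$$

Hence $[a^q]H=\mathcal E(t)\prod_i(-t_i)$. Since $t_i\ge1$, the lemma follows. ∎

**Proof of Lemma 2.** The cases $i=0$ and $h=0$ are immediate. By induction on $h$, the set $S$ meets at least $\binom{h-1}i$ cells of $\mathcal P_h$. Call such a cell *split* if it contains two cells of $\mathcal P_{h+1}$ that meet $S$.

Let $w_1\cdots w_q$ be a word over $\{1,\dots,h-1\}$ with $q<2^{i-1}$. The word $hw_1h\cdots w_qh$ is traced in $S$. All points of its trace lie in split cells, and every second point traces $w$. By induction there are at least $\binom{h-1}{i-1}$ split cells. Adding the two counts proves the claim. ∎

### 4.4 Gadgets and auxiliary results for the upper bound

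Let $\ell\ge\log d$ be an integer exceeding a large universal constant, and set

$$n=\ell^4,\quad D=d\,\ell^{C_1\log\ell},\quad\varepsilon=D^{-5},\quad\varsigma=(d\ell)^{-10},\quad t_0=e^{-6\ell}.$$

The constants in the factors $\ell^C$ below do not depend on $C_1$. We take $C_1$ large enough that $D/d$ exceeds every bound of the form $\ell^{C\log\ell}$ that arises. For large $\ell$ we have $\ell^C\le D\le e^{2\ell}$.

Fix $g\in C^2(\mathbb R^d)$ with $|g|,|\nabla g|,\|\nabla^2g\|\le1$. A *circuit* is a straight-line program that forms scalar linear combinations of vectors in $\mathbb R^d$ and calls $\nabla g$. A *scalar map* between powers of $\mathbb R^d$ is a real matrix tensored with $I_d$. No coefficient below depends on $g$.

For a symmetric scalar map $G$ and a function $A$ with $\|G\|\sup\|\nabla^2A\|\le\frac12$, define

$$Q_GA(y)=A(y+Gu)-\tfrac12u\cdot Gu,\qquad\text{where }u=\nabla A(y+Gu).\tag{4}$$

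The fixed point $u$ is unique, and $\nabla Q_GA(y)=u$.

A *gadget* is a function on a power of $\mathbb R^d$ built by the following rules, which also assign it a *cost* and a *size*.

1. The function $g$ has cost $1$ and size $1$.
2. Composing with a scalar map $R$ multiplies the cost by $\max\{1,\|R\|\}$ and the size by $\max\{1,\|R\|\}^2$.
3. In a combination $\sum c_iA_i$, the costs add, and the size is $\sum|c_i|\operatorname{size}(A_i)$.
4. If $\|G\|\operatorname{size}(A)\le\frac12$, then $Q_GA$ has $n$ times the cost and twice the size of $A$.

**Lemma 3.** *Let $A$ have cost $N$ and size $M$.*

*(a) We have $|A|,|\nabla A|,\|\nabla^2A\|\le M$. The function $A$ depends on at most $N$ scalar combinations of its arguments.*

*(b) A circuit with at most $N$ calls computes $\nabla A(y)$ to within $MN2^{-n}$. Its queries have norm at most $N(1+|y|)$.*

*(c) Perturb the input by at most $\eta_0$ and each answer by at most $\eta$. Then the output moves by at most $M(\eta_0+\eta)$, and each query by at most $N(\eta_0+\eta)$. This part only requires $\nabla g$ to be $1$-Lipschitz.*

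A gadget $\hat F(x,v,\omega)$ is an *estimator* of $F(x,v)$ with *error* $\eta$ if $|\mathbb E_\omega\hat F-F|\le\eta$ for all $x$ and all $v\in\mathbb R^d$ with $|v|\le1$. The argument $x$ may be absent. By Lemma 3(a) and an orthogonal change of variables, Gaussian arguments such as $\omega$ can always be reduced to at most $N$ blocks.

Let $A$ be a gadget on $E=(\mathbb R^d)^a$. Let $\iota$ embed $\mathbb R^d$ as the first block, let $\nabla_1$ be the gradient in that block, and let $Z$ be the first block of $\omega\in E$. Define

$$\mathcal K_k[A](v)=[\tau^k]\log\mathbb Ee^{\tau A(\omega+\iota v)},\qquad\mathcal C_k[A](v)=[\tau^k]\log\mathbb Ee^{\tau\,v\cdot\nabla_1A(\omega+\iota v)}.$$

The shift by $\iota v$ can be replaced by the weight $e^{v\cdot Z-v\cdot v/2}$. Cauchy's estimate at $|\tau|=1/(4M)$ then shows that both functions are holomorphic and bounded by $(4M)^k$ on the complex unit ball. The same replacement gives, for $M<1/4$ and $|v|\le1$,

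$$\log\mathbb Ee^{v\cdot(Z+\nabla_1A(\omega))}=\tfrac12|v|^2+\sum_{k\ge1}\mathcal C_k[A](v).\tag{5}$$

The next two lemmas say that every term in (5) can be estimated, and that the term $k=1$ can be prescribed. In Lemmas 4, 5, 7 and 8 we assume that $g$ has bounded derivatives of all orders. No estimate depends on these extra bounds.

**Lemma 4.** *Let $\dim E\le D$, and let $A$ have cost $N$ and size $M\le D^{-7}$. For $k\le\ell$, both $\mathcal K_k[A]$ and $\mathcal C_k[A]$ have estimators with cost at most $\ell^{C\log(2k)}N$, size at most $(D^6M)^k$ and error at most $Ce^{-2\ell}$.*

**Lemma 5.** *Let $\Psi$ be holomorphic and bounded by $1$ on the unit ball of $\mathbb C^d$. Suppose it has an estimator with cost $N$, size $M\le1$ and error $\eta$. Then some gadget $A$ with cost at most $\ell^CN$ and size at most $\ell^CM$ satisfies*

$$\big|\mathcal C_1[A](v)-\Psi(\varsigma v)+\Psi(0)\big|\le\ell^C(\eta+2^{-n})\qquad(|v|\le1).$$

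These lemmas yield a noisy sample from a small perturbation of the Gaussian.

**Lemma 6.** *Let $\epsilon_0=D^{-22}$, and let $X$ have density proportional to $e^{-|x|^2/2-\epsilon_0g(x)}$. There are a number $2\le s\le(d\ell)^{C\log\ell}$ and a circuit with Gaussian inputs and at most $D$ calls, with these properties:*

- *Its output is within TV distance $Ce^{-\ell/2}$ of $X+\sqrt{s^2-1}\,\xi$.*
- *Its queries have norm at most $2D^2$, except with probability $e^{-\ell}$.*
- *If $\nabla g$ is $1$-Lipschitz, errors of norm at most $\eta$ in the answers move the queries and the output by at most $sD\eta$.*

### 4.5 Proof of Theorem 2

Take $\ell=\lceil C_0B^2\rceil$ with $C_0$ large, and put $\lambda_0=LD^{27}$. Write

$$\pi_{y,\lambda}(x)\propto\exp\big(-f(x)-\lambda|x-y|^2/2\big).$$

**An ideal process.** One step of the proximal sampler sets $y=x+\xi/\sqrt{\lambda_0}$ and draws the next state from $\pi_{y,\lambda_0}$. Each step divides the KL divergence to $\pi$ by at least $(1+m/\lambda_0)^2$ (Y. Chen et al., 2022). We start from $\mathcal N(0,I/L)$, whose divergence is at most $\frac d2\log\kappa$, and take $T=\lceil2\ell\lambda_0/m\rceil$ steps. The remaining TV error is at most $\kappa d\,e^{-\ell}$.

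To draw $X\sim\pi_{y,\lambda}$, first draw only the observation $O=X+\xi/\sqrt{\lambda'}$, where $\lambda'=\lambda/(s^2-1)$. By Bayes' rule, the law of $X$ given $O$ is $\pi_{y^+,\lambda^+}$, where

$$\lambda^+=\lambda+\lambda',\qquad y^+=(\lambda y+\lambda'O)/\lambda^+.$$

After $\lceil s^2\ell\rceil$ such updates we have $\lambda\ge Le^\ell$, and we then draw $X$ itself.

By Talagrand's inequality, every state satisfies $\mathbb E|x|\le2\sqrt{\kappa d/m}$. Hence every centre satisfies $\mathbb E|y|\le C\sqrt{\kappa d/m}$.

**Implementation.** Given $(y,\lambda)$, run $\ell$ iterations of $x\mapsto y-\nabla f(x)/\lambda$ from $y$, and call the result $\hat x$. Put $\hat y=\hat x+\nabla f(\hat x)/\lambda$. The log-Sobolev and Pinsker inequalities give

$$\|\pi_{y,\lambda}-\pi_{\hat y,\lambda}\|_{\rm TV}\le\sqrt\lambda\,|y-\hat y|\le2^{-\ell}\sqrt L\,|y|.$$

Under $\pi_{\hat y,\lambda}$, the vector $z=\sqrt\lambda(x-\hat x)$ has density proportional to $e^{-|z|^2/2-\rho(z)}$, where

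$$\rho(z)=f(\hat x+z/\sqrt\lambda)-f(\hat x)-\nabla f(\hat x)\cdot z/\sqrt\lambda.$$

We run the circuit of Lemma 6, answering its calls with $\nabla\rho/\epsilon_0$. Each answer is a scalar combination of two gradients of $f$.

To justify this, let $g$ be $\rho/\epsilon_0$ times a smooth cutoff that equals $1$ on the ball of radius $2D^2$ and vanishes outside twice that ball. Since $0\preceq\nabla^2\rho\preceq D^{-27}I$, the function $g$ satisfies the bounds of Section 4.4. The cutoff changes both the circuit's output and the target law by at most $Ce^{-\ell}$ in TV. Dividing the output by $\sqrt\lambda$ and adding $\hat x$ therefore implements the observation $O$.

For the final draw we return $\hat x+\xi/\sqrt\lambda$. Its TV error from $\pi_{\hat y,\lambda}$ is at most $C\,\mathbb E\rho(\xi)\le Cde^{-\ell}$.

The resulting algorithm has the form (1) with deterministic coefficients. It makes at most $CTs^2\ell$ draws, so $N\le\kappa(d\ell)^{C\log\ell}$. Coupling it with the ideal process one draw at a time bounds its error by

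$$\kappa^2(d\ell)^{C\log\ell}e^{-\ell/2}\le\delta.$$

**Stability.** For $f=\mu|x|^2/2$, the point $\hat x$ is $y$ times a number in $[0,1]$, and $\rho$ does not depend on $\hat x$. Errors from successive draws therefore at most add. By Lemma 6, gradient errors of norm $\eta$ contribute at most $CsD\eta/(\epsilon_0\lambda_0)$ per draw. Their total is at most $(d\ell)^{C\log\ell}\eta/m$. ∎

### 4.6 Proof of Lemma 6

We may assume that $g$ has bounded derivatives of all orders. Indeed, under mollification both laws in the statement converge weakly, and TV distance is lower semicontinuous.

**Construction.** Consider the words $\mathbf k=(k_1,\dots,k_j)$ with $k_1\ge1$, with $k_2,\dots,k_j\ge2$, and with $|\mathbf k|:=k_1\cdots k_j\le\ell$. Summing a geometric series gives $\sum_{\mathbf k}|\mathbf k|^{-2}<5$, so there are at most $5\ell^2$ words. Each has length $j(\mathbf k)\le J:=1+\lfloor\log_2\ell\rfloor$.

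Applying Lemma 4 and then Lemma 5, we define gadgets $A_{\mathbf k}$ recursively. For $|v|\le1$ they satisfy the following identities, up to errors of at most $\ell^Ce^{-2\ell}$:

$$\begin{aligned}\mathcal C_1[A_{(k)}](v)&=\mathcal K_k[-\epsilon_0g](\varsigma v)-\mathcal K_k[-\epsilon_0g](0),\\ \mathcal C_1[A_{(\mathbf k,k)}](v)&=-\mathcal C_k[A_{\mathbf k}](\varsigma v).\end{aligned}\tag{6}$$

Appending the letter $k$ multiplies the cost by $\ell^{C\log(2k)}$ and turns size $M$ into at most $(D^7M)^k$. By induction,

$$\operatorname{cost}(A_{\mathbf k})\le\ell^{C\log\ell},\qquad\operatorname{size}(A_{\mathbf k})\le D^{-14}e^{-|\mathbf k|}.\tag{7}$$

In particular, the hypotheses of Lemma 4 hold at every step.

Put $s=\varsigma^{-J-1}$ and $s'^2=s^2-\sum_{\mathbf k}\varsigma^{-2j(\mathbf k)}\ge s^2/2$. With independent inputs, set

$$O=s'\xi+\sum_{\mathbf k}\varsigma^{-j(\mathbf k)}\big(Z_{\mathbf k}+\nabla_1A_{\mathbf k}(\omega_{\mathbf k})\big).$$

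Replacing the gradients by the circuits of Lemma 3 changes the law of $O$ by at most $D2^{-n}$ in TV, because of the independent term $s'\xi$. The claims about queries and perturbations follow from Lemma 3 and Gaussian concentration.

**Cancellation.** Let $O'=X+\sqrt{s^2-1}\,\xi$. Define $H(z)=e^{-z\cdot z/2}\,\mathbb Ee^{z\cdot O/s}$, and define $H'$ in the same way from $O'$. For real $|z|\le1/\varsigma$ and $u=z/s$, identity (5) and the definition of $\mathcal K_k$ give

$$\begin{aligned}\log H(z)&=\sum_{\mathbf k}\sum_{k\ge1}\mathcal C_k[A_{\mathbf k}](\varsigma^{-j(\mathbf k)}u),\\ \log H'(z)&=\sum_{k\ge1}\big(\mathcal K_k[-\epsilon_0g](u)-\mathcal K_k[-\epsilon_0g](0)\big).\end{aligned}$$

By (6), the first-order terms of the one-letter words reproduce the first $\ell$ terms of $\log H'$. Every term of $\log H$ with $k\ge2$ and $k|\mathbf k|\le\ell$ is cancelled by the first-order term of the word $(\mathbf k,k)$. By (7), the remaining terms contribute at most $2e^{-\ell}$ per word. Hence $|H-H'|\le C\ell^2e^{-\ell}$ on this real ball.

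**Total variation.** For all complex $z$,

$$|H(z)|,\ |H'(z)|\le2\exp\big(5\ell^2(\varsigma|z|+\varsigma^2|z|^2)\big).\tag{8}$$

Let $|z|\le R:=2\sqrt{d+\ell}$. Apply the two-constants theorem to $\lambda\mapsto(H-H')(\operatorname{Re}z+\lambda\operatorname{Im}z)$ on the upper half-disc of radius $4$. The diameter has harmonic measure greater than $2/3$ at $\lambda=i$. Therefore $|H(z)-H'(z)|\le Ce^{-\ell/2}$.

Let $W$ be a standard complex Gaussian vector in $\mathbb C^d$. Then $\mathbb P(|W|>R)\le e^{-2\ell}$, and (8) bounds the fourth moments of $H(W)$ and $H'(W)$ by a constant. Thus $\mathbb E|H(W)-H'(W)|^2\le Ce^{-\ell}$.

Finally, the Segal–Bargmann transform $\varphi\mapsto\mathbb E[\varphi(Z)e^{z\cdot Z-z\cdot z/2}]$ is unitary from Gaussian $L^2$ onto the entire functions that are square-integrable under $W$. So the densities of $O/s$ and $O'/s$ relative to the Gaussian are within $Ce^{-\ell/2}$ in $L^2$, and hence in $L^1$. ∎

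### 4.7 Proof of Lemma 5

Let $(b_i,\lambda_i)$ and $(c_j,a_j)$ be the weights and nodes of rules (Q3) and (Q2) in Appendix A. From the estimator $\hat\Psi$, define

$$A(z,\zeta,\omega)=\sum_{i,j}b_ic_j\,\hat\Psi\big(\varsigma\lambda_i(z+\sqrt{a_j-1}\,\zeta),\,\omega\big).$$

This gadget has the stated cost and size. Gaussian integration by parts gives

$$\mathcal C_1[A](v)=\mathbb E[(v\cdot Z)\,A(Z+v,\zeta,\omega)].$$

Let $\Psi_n$ be the Taylor polynomial of $\Psi$ of degree $n$. For every real $w$,

$$|\mathbb E_\omega\hat\Psi(w,\omega)-\Psi_n(w)|\le\eta+C(2|w|)^{n+1}.$$

Each argument $w=\varsigma\lambda_i(Z+v+\sqrt{a_j-1}\,\zeta)$ has $L^{2n+2}$ norm at most $1/4$. So replacing $\hat\Psi$ by $\Psi_n$ changes $\mathcal C_1[A](v)$ by at most $\ell^C(\eta+2^{-n})$.

After this replacement, write $\Psi_n(\varsigma v)=\sum_kF_k(v)$ with $F_k$ homogeneous of degree $k$. Rule (Q2) removes the Gaussian smoothing exactly, and rule (Q3) then gives

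$$\mathbb EA(Z+v,\zeta,\omega)=\sum_{k\ge1}F_k(v)/k.$$

Applying $v\cdot\nabla$ yields $\Psi_n(\varsigma v)-\Psi(0)$, which is within $2^{-n}$ of the desired function. ∎

### 4.8 Proof of Lemma 4

Call $F(x,v)$ *$r$-analytic* if, for each $|v|\le1$, it is holomorphic in $x$ and bounded by $1$ on $\{|\operatorname{Im}x|<r/2\}$. The *slope* of an estimator is the supremum of $|\nabla_x\hat F|$ over all $x$, all $\omega$ and $|v|\le1$.

The next lemma lets us apply $Q_G$ to functions that are available only through estimators.

**Lemma 7.** *Let $K=\ell^{11}$ and $\dim E\le D$. For at most $K$ indices $i$, let $r_i\in[\sqrt{t_0},1]$, $\gamma_i\in(0,1]$ and $\theta_i\in[0,1]$. Let $F_i(x,v)$ be a polynomial in $(\tau,\sigma)$ with at most $K$ terms and no constant term. Suppose each of its coefficients is $r_i$-analytic and has an estimator with cost, size, slope and error at most $N$, $\varepsilon$, $\gamma_i\varepsilon$ and $\eta$. Let $G$ be symmetric, and suppose that for some numbers $\alpha_j$,*

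$$|G_{ij}|\le K,\qquad|\alpha_j|\le K,\qquad|G_{ij}\gamma_j-\theta_i\alpha_j|\le Kr_i.\tag{9}$$

*Put $F(y,v)=\sum_iF_i(y_i,v)$, and let $Q_G$ act on $y$. Then for $1\le k\le\ell$, the function*

$$[\tau^k\sigma]\ \mathbb E\,(Q_GF)\big((x+\theta_i\xi)_i,\,v\big)$$

*has an estimator with cost at most $\ell^CN$, size at most $\ell^{Ck}\varepsilon$ and error at most $e^{C\ell^3}(\eta+2^{-n})$.*

Both cumulants in Lemma 4 are homogeneous of degree $k$ in $A$. We may therefore rescale $A$ so that $8n^2M=\varepsilon$. Let $V(x,v)$ be either $A(x)$ or $v\cdot\nabla_1A(x)$. For $t_0\le t\le1$, define

$$U(t,\cdot)=\log P_{t-t_0}\exp(\tau P_{t_0}V)=\sum_{a\ge1}\tau^aU_a(t,\cdot).$$

Since $V$ is $1$-Lipschitz in $x$ and $\sqrt{Dt_0}\le e^{-2\ell}$, Cauchy's estimate on $|\tau|=1$ shows that $U_k(1,\iota v)$ is within $Ce^{-2\ell}$ of the required cumulant.

For bounded $F$ we have $|P_tF(x+iy)|\le e^{|y|^2/2t}\sup|F|$. Apply this to $P_{t-t_0}$ when $t\ge2t_0$, and to $P_{t_0}$ otherwise. It follows that $|U_a(t,\cdot)|\le C\varepsilon$ on $\{|\operatorname{Im}x|\le\sqrt t\}$. Hence $U_a(t,\cdot)$ and $t\,\nabla U_a\cdot\nabla U_{a'}$ are $\sqrt t$-analytic.

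For a given $k$, put

$$\bar U=\sum_{a\le k}\tau^aU_a,\qquad S=\frac12\sum_{a,a'\le k,\ a+a'>k}\tau^{a+a'}\,\nabla U_a\cdot\nabla U_{a'}.$$

The next lemma expresses the following $k$ coefficients in terms of the first $k$.

**Lemma 8.** *For each $t\in(t_0,1]$ there are at most $\ell^{10}$ nodes $\theta_i\in[0,\sqrt{t-t_0})$ and weights $w_i,w_{ij}$, depending only on $t$ and $\ell$, with the following properties. Write $r_i=\sqrt{t-\theta_i^2}$.*

*(a) We have $|w_j|\le nr_j$ and $\theta_i|w_j|,\ \theta_i|w_{ij}|\le nr_j^2$. Moreover, $w_{ij}=w_j$ unless $r_j\le2r_i$.*

*(b) For small $\tau$, let $(y_i)$ solve $y_i=x+\theta_i\xi+\theta_i\sum_jw_{ij}\nabla\bar U(r_j^2,y_j)$. Then for $k<k'\le\min\{2k,\ell\}$,*

$$\Big|U_{k'}(t,x)-[\tau^{k'}]\,\mathbb E\sum_i2\theta_iw_iS(r_i^2,y_i)\Big|\le e^{C\ell^3}2^{-n}.$$

We prove the following statement by doubling $k$.

> For all $a\le k$ and $r^2\in[t_0,1]$, the function $rU_a(r^2,\cdot)$ has an estimator with size at most $\beta^a\varepsilon$ and slope at most $r\beta^a\varepsilon$.

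**The case $k=1$.** Here $\beta=1$ and $U_1(r^2,\cdot)=P_{r^2}V$. If $V=A$, we use $rA(x+r\zeta)$.

Otherwise, $rP_{r^2}V$ is the coefficient of $\lambda$ in $P_{r^2}A(x+\lambda r\iota v)$. This function is holomorphic and bounded by $2M$ for $|\lambda|\le1$. Rule (Q1) gives the estimator

$$\sum_ic_iA(x+r\zeta+\lambda_ir\iota v).$$

Its cost is at most $\ell^CN$, its size is at most $6n^2M$, and its error is at most $2^{-n}$. Since $\sum c_i=0$, its slope is at most $n^2Mr$.

**The doubling step.** Replace $\tau$ by $\tau/\beta$, so that the inputs have size at most $\varepsilon$.

First apply Lemma 7 with two indices, taking

$$F_1=\tau\,rU_a,\qquad F_2=\sigma\,rU_{a'},\qquad G=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\gamma_i=r_i=r,\qquad\theta_i=\alpha_i=0.$$

The coefficient of $\tau\sigma$ is $r^2\nabla U_a\cdot\nabla U_{a'}$. By Lemma 8(a), every coefficient of $2\theta_iw_iS(r_i^2,\cdot)$ therefore has an estimator of size at most $\ell^{C_2}\varepsilon$, for a universal $C_2$.

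Next put $h_{ij}=\theta_iw_{ij}/r_j$. We apply Lemma 7 with indices $(i,\pm)$, with all $\gamma$'s equal to $1$, and with

$$F_{i,+}=r_i\bar U(r_i^2,\cdot)+\sigma\ell^{-C_2}\,2\theta_iw_iS(r_i^2,\cdot),\qquad F_{i,-}=-r_i\bar U(r_i^2,\cdot),$$

$$G_{(i,a),(j,a')}=\frac{a'h_{ij}+a\,h_{ji}}2,\qquad\alpha_{j,a'}=\frac{a'w_j}{2r_j}\qquad(a,a'=\pm1).$$

Lemma 8(a) gives $|h_{ji}|\le nr_i$ and $|h_{ij}-\theta_iw_j/r_j|\le4nr_i$, so (9) holds.

At $\sigma=0$, the fixed point in (4) places both copies of node $i$ at the point $y_i$ of Lemma 8(b), because the terms with $h_{ji}$ cancel. The expression (4) is stationary in $u$, so

$$\partial_\sigma Q_GF\big|_{\sigma=0}=\ell^{-C_2}\sum_i2\theta_iw_iS(r_i^2,y_i).$$

Lemmas 7 and 8 now give an estimator of $U_{k'}(t,\cdot)$ for each $k<k'\le\min\{2k,\ell\}$. After undoing the change of $\tau$, its size is at most $(\ell^C\beta)^{k'}\varepsilon$. Multiplying it by $\sqrt t$ gives the required slope. At $t=t_0$ these coefficients vanish.

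Each doubling multiplies the cost and $\beta$ by $\ell^C$, and the error by $e^{C\ell^3}$. After at most $\lceil\log_2\ell\rceil$ doublings, $\beta\le\ell^{C\log\ell}$ and the error is at most $e^{C\ell^3\log\ell}2^{-n}\le e^{-2\ell}$. Setting $t=1$ and $x=\iota v$, and undoing the rescaling of $A$, proves Lemma 4. ∎

### 4.9 Proof of Lemma 7

**Step 1: splitting off noise.** Put $\rho_i=r_i/D$. Let $H$ be a coefficient of $F_i$, with estimator $\hat H$. Using rule (Q2), define

$$\tilde H(x,v,\zeta',\omega)=\sum_jc_j\hat H\big(x+\rho_i\sqrt{a_j-1}\,\zeta',\,v,\,\omega\big).$$

This increases the size and slope by at most a constant factor. Set

$$H^\sharp=P_{\rho_i^2}\mathbb E\tilde H=\sum_jc_jP_{a_j\rho_i^2}\mathbb E\hat H.$$

By Cauchy's estimates for powers of the Laplacian of $H$, the function $a\mapsto P_{a\rho_i^2}H(x)$ on $[0,n^2]$ differs from its Taylor polynomial of degree $n$ by at most

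$$(Cn^3D\rho_i^2/r_i^2)^{n+1}\le2^{-n}.$$

The same holds for derivatives of $H$ of order at most $\ell$, with an extra factor $e^{C\ell^2}$. Derivatives of $P_{a\rho_i^2}$ of these orders have norm at most $e^{C\ell^2}$ on bounded functions when $a\ge1$. Therefore

$$|\partial^\alpha(H^\sharp-H)|\le e^{C\ell^2}(\eta+2^{-n})\qquad(|\alpha|\le\ell).\tag{10}$$

Let $\tilde F_i$ and $F_i^\sharp$ be the polynomials obtained from $F_i$ by these replacements.

**Step 2: independent copies.** For $\nu\le k+1$, introduce nodes $(i,c)$ with labels $c\le\nu$. Put

$$y_{ic}=x+\theta_i\xi+\rho_i\zeta_{ic},\qquad\Phi(y)=\frac1\nu\sum_{i,c}\tilde F_i(y_{ic},v,\zeta'_{ic},\omega_{ic}),\qquad G_{ic,jc'}=G_{ij}.$$

For real $|\tau|,|\sigma|\le1$, the function $Q_G\Phi(y)$ is a gadget in $x$, $v$ and the Gaussian variables. Its cost is at most $\ell^CN$ and its size is at most $\ell^C\varepsilon$. Let $\mathcal M_\nu(\tau,\sigma)$ be its mean.

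**Step 3: the mean is holomorphic.** Condition on the variables $\zeta'$ and $\omega$, and let $\varphi$ be the Gaussian density of $y$. The change of variables $y=z-G\nabla\Phi(z)$ gives

$$\mathbb E\,Q_G\Phi(y)=\int\Big(\Phi-\tfrac12\nabla\Phi\cdot G\nabla\Phi\Big)(z)\ \varphi\big(z-G\nabla\Phi(z)\big)\det\big(I-G\nabla^2\Phi(z)\big)\,dz.$$

The right side makes sense for complex $|\tau|,|\sigma|\le1$. The dimension is at most $D^2$ and $\|G\nabla^2\Phi\|\le D^{-4}$, so the determinant is bounded by $2$.

Moreover, $(G\nabla\Phi)_{ic}=\sum_jG_{ij}u_j$ with $|u_j|\le CK\gamma_j\varepsilon$. By (9),

$$(G\nabla\Phi)_{ic}=\theta_i\sum_j\alpha_ju_j/\gamma_j+\rho_ib_i,\qquad|b_i|\le CK^3D\varepsilon.$$

This displacement is produced by a complex shift of $(\xi,\zeta)$ of norm at most $D^{-3}$. Hence $\int|\varphi(z-G\nabla\Phi(z))|\,dz\le C$. It follows that $\mathcal M_\nu$ is holomorphic and bounded by $C$ on the unit bidisc.

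Applying rule (Q1) in each variable gives an estimator of $[\tau^k\sigma]\mathcal M_\nu$. Its cost is at most $\ell^CN$, its size is at most $\ell^{Ck}\varepsilon$, and its error is at most $\ell^{Ck}2^{-n}$.

**Step 4: extrapolating in the number of copies.** The identity $\partial_tQ_{tG}\Phi=\frac12\nabla Q_{tG}\Phi\cdot G\nabla Q_{tG}\Phi$ gives the formal expansion

$$Q_G\Phi(y)=\sum_{j\ge1}\frac1{j!}\sum_{T}\ \prod_{\{a,a'\}\in T}(\nabla_a\cdot G\nabla_{a'})\ \prod_{a=1}^j\Phi(y^a)\Big|_{y^1=\dots=y^j=y},$$

where $T$ ranges over trees on $\{1,\dots,j\}$. Only $j\le k+1$ contributes to $[\tau^k\sigma]$.

Each vertex chooses a label and carries a factor $1/\nu$. The expectation of a term depends on the labels only through the partition they induce. A partition with $p$ blocks has total weight $\nu(\nu-1)\cdots(\nu-p+1)/\nu^j$. Hence $[\tau^k\sigma]\mathcal M_\nu$ is a polynomial in $1/\nu$ of degree at most $k$.

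Its constant term comes from distinct labels, for which the vertices are independent given $\xi$. That term is the required function with each $F_i$ replaced by $F_i^\sharp$. The expansion has at most $e^{C\ell^2}$ scalar terms, each a product of at most $\ell+1$ derivatives bounded by $e^{C\ell^2}$. By (10), the replacement changes it by at most $e^{C\ell^3}(\eta+2^{-n})$.

Finally, Lagrange extrapolation from $\nu=1,\dots,k+1$ recovers the constant term, with total absolute weight at most $(2e)^{k+1}$. ∎

### 4.10 Proof of Lemma 8

**An exact formula.** The function $h=e^U$ solves $\partial_th=\frac12\Delta h$. Thus $W=U-\bar U$ vanishes at $t_0$ and satisfies

$$\partial_tW=\tfrac12\Delta W+\nabla U\cdot\nabla W+S-\tfrac12|\nabla W|^2.$$

Apply Duhamel's formula to $hW$, and substitute $s=t-\theta^2$. With $\bar\theta=\sqrt{t-t_0}$, this gives

$$W(t,x)=\int_0^{\bar\theta}2\theta\int\big(S-\tfrac12|\nabla W|^2\big)(t-\theta^2,x+\theta z)\,q_\theta(z)\,dz\,d\theta,$$

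where $q_\theta(z)=h(t-\theta^2,x+\theta z)\,\varphi(z)/h(t,x)$ and $\varphi$ is the standard Gaussian density.

Direct differentiation shows that

$$\partial_\theta q_\theta+\operatorname{div}_z\big(q_\theta\,\nabla U(t-\theta^2,x+\theta z)\big)=0.$$

So $q_\theta$ is the law at time $\theta$ of the solution of $z'=\nabla U(t-\theta^2,x+\theta z)$ with $z(0)=\xi$.

Both $W$ and $S$ are $O(\tau^{k+1})$. Dropping $|\nabla W|^2$ and replacing $U$ by $\bar U$ in this flow therefore changes the formula by $O(\tau^{2k+2})$. We obtain

$$U_{k'}(t,x)=[\tau^{k'}]\,\mathbb E\int_0^{\bar\theta}2\theta\,S(t-\theta^2,y(\theta))\,d\theta,\tag{11}$$

where

$$y(\theta)=x+\theta\xi+\theta\int_0^\theta\nabla\bar U(t-\theta'^2,y(\theta'))\,d\theta'.$$

**The nodes.** For $p=1,\dots,n$, divide the interval $\bar\theta\,[1-2^{1-p},\,1-2^{-p}]$ into $\ell$ equal pieces. Place $n+1$ Chebyshev nodes in each piece. Let $w_{ij}$ be the weights that integrate the piecewise interpolant over $[0,\theta_i]$, and let $w_j$ be those that integrate it over all the pieces.

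If $\theta_j$ lies in the $p$-th interval, then

$$|w_j|,\ |w_{ij}|\le n\bar\theta2^{-p},\qquad\bar\theta^22^{-p}\le r_j^2-t_0\le4\bar\theta^22^{-p}.$$

Also $w_{ij}=w_j$ whenever $\theta_j$ lies in an earlier piece than $\theta_i$. These facts imply (a).

**The quadrature error.** Expand the coefficient in (11) over rooted trees. The result is a linear combination of iterated integrals, with total absolute weight at most $e^{C\ell^3}$. Apart from powers of $\theta$, each one contains at most $\ell$ factors of the form

$$P_{\bar\theta^2-\theta^2}\phi(x+\theta\xi),\qquad\phi=\partial^\alpha\big((P_{t_0}V)^a\big),\qquad\sup|\phi|\le e^{C\ell^2}.$$

The coefficient in (b) is the same expression with every integral replaced by its quadrature.

Each factor above is the Mehler operator with parameter $z=\theta/\bar\theta$, applied to $\phi(x+\bar\theta\,\cdot)$ and evaluated at $\xi$. We use the following theorem of Epperson (1989). In every dimension, the Mehler operators extend holomorphically to contractions of Gaussian $L^q$ on the region

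$$|z|<1,\qquad|q-2|\,|\operatorname{Im}z|<\sqrt{q-1}\,(1-|z|^2).$$

For $q=\ell$ and large $\ell$, this region contains the disc around each piece whose radius is four times the length of the piece.

By Hölder's inequality, an exact integrand containing $a$ of the factors is holomorphic on these discs with values in $L^{\ell/a}$, and its norm is at most $e^{Ca\ell^2}$. Interpolating it causes an error of at most $C2^{-n}$ times this bound.

Replace the integrals by quadratures one at a time, starting from the outermost, so that the integrand being replaced is always exact. Each quadrature operator has norm at most $n$. The omitted end of $[0,\bar\theta]$ has length at most $2^{-n}$. The total error in $L^1$ is thus at most $e^{C\ell^3}2^{-n}$, which proves (b). ∎

## 5 Discussion

We have shown that adjusted samplers have a real advantage over all stable unadjusted schemes: the former can be polynomial in $d$ and $\log(1/\delta)$, and the latter cannot. The advantage is quasi-polynomial, which is much smaller than the comparison between MALA and ULA suggests. Our scheme has very large constants and is not meant for practical use.

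Several questions remain. Our bounds match when $d$ and $\log(1/\delta)$ are polynomially related. In a fixed dimension, they leave open whether a fixed power of $\log(1/\delta)$ suffices; Theorem 1 shows that such a power must be at least of order $\log d$. The lower bound also uses scalar coefficients, Gaussian noise and stability. It does not cover matrix-valued coefficients or step sizes that depend on the current state.

## Appendix A. Some basic properties

**Quadrature rules.** Equip the polynomials of degree at most $n$ with the supremum norm on an interval. The dual unit ball is the convex hull of the signed point evaluations. By Carathéodory's theorem, a functional of norm at most $W$ is a combination of at most $n+2$ evaluations in the interval, with total absolute weight at most $W$. We use three instances.

- **(Q1)** On $[-\frac12,\frac12]$, the functional $P\mapsto[\lambda^k]P$ has $W\le(2n^2)^k$, by Markov's inequality. For a function holomorphic and bounded by $1$ on the unit disc, the rule has error at most $W2^{-n}$.
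- **(Q2)** On $[1,n^2]$, the functional $P\mapsto P(0)$ has $W\le e^3$, by the extremal growth of Chebyshev polynomials.
- **(Q3)** On $[0,1]$, the functional $P\mapsto\int_0^1(P(\lambda)-P(0))\,d\lambda/\lambda$ has $W\le2n^2$, by Markov's inequality.

**Proof of Lemma 3.** We use induction on the construction, showing also that the computed gradient has norm at most $M$. Rules 1–3 follow from the chain rule and the triangle inequality.

For rule 4, we have $\nabla^2Q_GA=\nabla^2A\,(I-G\nabla^2A)^{-1}$, which gives the bound on the Hessian. The other bounds in (a) follow from (4). The identity $Q_G(A'\circ R)=(Q_{RGR^\top}A')\circ R$ gives the last claim in (a).

To compute $\nabla Q_GA(y)$, run $n$ iterations of $u\mapsto\nabla A(y+Gu)$ from $u=0$, using the circuit for $\nabla A$. This map contracts by a factor $\frac12$. Errors and perturbations are therefore at most doubled, and truncation adds at most $2^{-n}\operatorname{size}(A)$. Every inner input lies within $\frac12$ of $y$. These facts give (b) and (c). ∎

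## References

Altschuler, Chewi and Zhang (2025). Shifted composition IV: Toward ballistic acceleration for log-concave sampling. arXiv:2506.23062.

Arjevani and Shamir (2016). On the iteration complexity of oblivious first-order optimization algorithms. *ICML*.

Brent and Kung (1978). Fast algorithms for manipulating formal power series. *J. ACM* 25.

Cao, Lu and Wang (2021). Complexity of randomized algorithms for underdamped Langevin dynamics. *Commun. Math. Sci.* 19.

F. Chen, Chewi, Daskalakis and Rakhlin (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

F. Chen, Chewi, Lu and Zhang (2026b). Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.

Y. Chen, Chewi, Salim and Wibisono (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

Cheng, Chatterji, Bartlett and Jordan (2018). Underdamped Langevin MCMC: A non-asymptotic analysis. *COLT*.

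Chewi, Lu, Ahn, Cheng, Le Gouic and Rigollet (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*.

Czerwiński, Daviaud, Fijalkow, Jurdziński, Lazić and Parys (2019). Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. *SODA*.

Dalalyan (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B* 79.

Das, Nagaraj and Raj (2023). Utilising the CLT structure in stochastic gradient based sampling. *COLT*.

Dwivedi, Chen, Wainwright and Yu (2019). Log-concave sampling: Metropolis-Hastings algorithms are fast. *JMLR* 20.

Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Epperson (1989). The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.* 87.

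Kim and Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354.

Laurent and Vilmart (2020). Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs. *Math. Comp.* 89.

Lee, Shen and Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Lee, Song and Vempala (2018). Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.

Martin, Siggia and Rose (1973). Statistical dynamics of classical systems. *Phys. Rev. A* 8.

OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

Shen and Lee (2019). The randomized midpoint method for log-concave sampling. *NeurIPS*.

Vollmer, Zygalakis and Teh (2016). Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *JMLR* 17.

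Wu, Schmidler and Chen (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR* 23.

Zhou and Suzuki (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

Zou and Wang (2026). The serial sampling exponent under functional inequalities. arXiv:2612.37448.
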